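\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large\bf How much tail dependence can the diagonal miss?\\[3pt] Exact ranges of tail orders and conditional laws}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
The diagonal tail order $\kappa$ of a copula can exceed its tail order of maximal dependence $\kappa^*$. We show that, under the condition used to justify the estimation of $\kappa^*$, the relative difference $\kappa^*/\kappa-1$ is never below $-1/9$ for a pair of risks, and that this bound is attained. In every dimension, we then determine exactly which values of $\kappa$ and $\kappa^*$, and which limiting distributions inside the maximal rectangle, can occur together. Along monotone paths the limit is self-similar and the existence of $\kappa^*$ is automatic. Without monotonicity, every distribution between two explicit bounds occurs.
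\end{quote}

\section{Introduction}

Simultaneous large losses are a central concern of risk management, and their likelihood is commonly summarized by the rate at which a copula $C$ decays along its diagonal. If
\begin{equation}\label{todd}
C(q,q)=\ell(q)q^{\kappa}
\end{equation}
with $\ell$ slowly varying at $0$, then $\kappa$ is the tail order \cite{LT,HJ}, or the tail order of \textit{diagonal} dependence (TODD). Furman et al.~\cite{FSZ} observed that a rectangle of area $q^2$ may carry far more probability than the square $[0,q]^2$. Using the heaviest such rectangle leads to the tail order of \textit{maximal} dependence (TOMD), denoted by $\kappa^*$, which satisfies $\kappa^*\le\kappa$.

Sun et al.~\cite{SYZ22}, building on \cite{SYZ20}, estimate the TOMD from the observations inside the heaviest rectangle. Their procedure rests on the rescaled conditional cdf $F_q^*$ of those observations, and their theorem requires
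\begin{equation}\label{intro-P}
F_q^*(u,v)\ge uv\quad\text{for all}\quad u,v\in[0,1].
\end{equation}
For nine pairs of financial instruments they test and retain this bound, and they report estimates of the relative difference
\[
\mathrm{RD}=\Big(\frac{\kappa^*}{\kappa}-1\Big)100\%
\]
that go down to $-24.58\%$. They also calculate $F_0^*=\lim_{q\downarrow0}F_q^*$ for two parametric families. This prompts our question: \textit{how negative can RD be under bound~\eqref{intro-P}, and what does $F_0^*$ reveal about it?}

It turns out that bound~\eqref{intro-P} forces $\kappa\le 3-2/\kappa^*$, and thus $\mathrm{RD}\ge-11\frac19\%$. Four of the nine reported values lie below this floor. The inequality itself has a short proof. Most of our work goes into a complete description, in every dimension, of the attainable triples $(\kappa,\kappa^*,F_0^*)$, both with and without the monotonicity of the path assumed in \cite{SYZ22}.

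The closest results on maximal tail dependence are those of Koike et al.~\cite{KKH,KHT1,KHT2}. They find the asymptotic direction of the maximal path \cite{KHT1}, extend the maximization to higher dimensions, and identify the directions compatible with a given maximal coefficient \cite{KHT2}. These results concern copulas with a non-degenerate tail copula, for which $\kappa=\kappa^*=1$ and RD vanishes. Conditional limits along \textit{prescribed} paths were studied under regular variation assumptions by Charpentier and Juri~\cite{CJ}, who connected them with invariance properties, and by Wadsworth and Tawn~\cite{WT}. Siburg~\cite{Siburg} analyzes the limits along the diagonal. In our problem the copula selects its own path, and regular variation is among the conclusions.

\begin{note}
Along the diagonal there is a realization theorem of Jaworski~\cite{Jaworski} (see also \cite[Section~2]{Siburg}): every grounded, $2$-increasing and locally Lipschitz function that is homogeneous of degree greater than $1$ agrees with a copula near the origin. Our constructions can be viewed as its off-diagonal counterparts. They must, in addition, make the path exactly maximal, satisfy bound~\eqref{intro-P} exactly, and produce a prescribed TODD.
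\end{note}

Section~\ref{sec-def} sets up the notation. Section~\ref{sec-main} contains the main results and two examples. In Section~\ref{sec-data} we compare the results with the published estimates, and Section~\ref{sec-concl} concludes. The longer proofs are in Appendix~\ref{app}.

\section{MTD paths, tail orders, and conditional laws}\label{sec-def}

\subsection{Paths and tail orders}

Let $C$ be a copula of dimension $d\ge2$, and let $C^{\perp}(u)=u_1\cdots u_d$ be the independence copula. We compare the cube $[0,q]^d$ with all rectangles that are anchored at the origin and have the same volume. Namely, let
\[
\delta(q)=C(q,\dots,q),\qquad \Pi^*(q)=\max\big\{C(u): u\in[0,1]^d,\ u_1\cdots u_d=q^d\big\}.
\]
A path of maximal tail dependence (MTD) is any choice of maximizers $\varphi^*(q)=(\varphi_1^*(q),\dots,\varphi_d^*(q))$. The TODD $\kappa$ and the TOMD $\kappa^*$ are the indices of regular variation at $0$ of $\delta$ and $\Pi^*$, respectively. We say that they exist when these functions are regularly varying.

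\begin{note}
In \cite{FSZ,SYZ22}, the coordinates of a path must tend to $0$. Our necessary conditions do not use this requirement. When $d=2$, all the paths that we construct satisfy it, except possibly in the trivial case $\kappa^*=2$, where the diagonal can be used instead.
\end{note}

\subsection{The law inside the maximal rectangle}

If we keep only the points that fall into the maximal rectangle, and then stretch the rectangle onto the unit cube, we obtain a scatterplot governed by the cdf
\[
F_q^*(u)=\frac{C\big(u_1\varphi_1^*(q),\dots,u_d\varphi_d^*(q)\big)}{\Pi^*(q)},\qquad u\in[0,1]^d .
\]
We work with three conditions, each referring to a given MTD path:
\begin{enumerate}
\item[(P)] $F_q^*\ge C^{\perp}$ for all sufficiently small $q>0$;
\item[(M)] the functions $\varphi_1^*,\dots,\varphi_d^*$ are non-decreasing near $0$;
\item[(L)] $F_q^*$ converges weakly to a cdf $F_0^*$ when $q\downarrow0$.
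\end{enumerate}
Theorem~3.1 of \cite{SYZ22} assumes (P), the strict version of (M), and the existence of $\kappa^*$. Condition (P) holds whenever $C(u)/u_i$ is non-increasing in $u_i$ for every $i$. This covers all extreme-value copulas, all bivariate copulas that are left-tail decreasing in both variables, and their mixtures.

\section{Main results}\label{sec-main}

\subsection{The range of the relative difference}

Intuitively, two constraints are at work. Since the marginals are uniform, a rectangle of probability $p$ has no side shorter than $p$, and so it contains the cube $[0,p]^d$. Condition (P) then gives this cube at least its proportional share of the rectangle's probability.

\begin{theorem}\label{th1}
Let (P) hold, and let $\kappa$ and $\kappa^*$ exist. Then
\begin{equation}\label{region}
1\le\kappa^*\le\kappa\le d+1-\frac{d}{\kappa^*}.
\end{equation}
Every pair satisfying \eqref{region} is attained by a copula that satisfies (P) along an MTD path whose coordinates, near $0$, are strictly increasing and tend to $0$. Consequently, the bounds
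\[
\frac{\kappa^*}{\kappa}-1\ge-\Big(\frac{d-1}{d+1}\Big)^2\qquad\text{and}\qquad \kappa-\kappa^*\le(\sqrt d-1)^2
\]
hold and are attained.
\end{theorem}

\begin{proof}
Put $p=\Pi^*(q)$. We have $\delta(q)\le p\le\min_i\varphi_i^*(q)\le q$, and so $1\le\kappa^*\le\kappa$. By (P),
\[
\delta(p)=p\,F_q^*\Big(\frac{p}{\varphi_1^*(q)},\dots,\frac{p}{\varphi_d^*(q)}\Big)\ge\frac{p^{d+1}}{q^d}.
\]
Taking logarithms, dividing by $\log p<0$ and letting $q\downarrow0$, we obtain $\kappa+d/\kappa^*\le d+1$. The inequality of arithmetic and geometric means gives $\kappa d/\kappa^*\le(d+1)^2/4$ and $\kappa^*+d/\kappa^*\ge2\sqrt d$, which yield the last two bounds. On the upper boundary of region~\eqref{region}, they are equalities at $\kappa^*=2d/(d+1)$ and $\kappa^*=\sqrt d$, respectively. Attainability of the region is established at the end of Appendix~\ref{app-b}.
\end{proof}

For a pair of risks, therefore,
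\begin{equation}\label{biv}
\frac{2}{3-\kappa}\le\kappa^*\le\kappa\qquad\text{and}\qquad -11\tfrac19\%\le \mathrm{RD}\le0 .
\end{equation}
In particular, the purely diagonal quantity $16\kappa/17$ approximates $\kappa^*$ with a relative error of at most $1/17$. For three risks, the floor is $-25\%$.

\begin{note}\label{note-pqd}
Positive quadrant dependence (PQD), that is, $C\ge C^{\perp}$, cannot replace (P). Let $d=2$ and $\kappa^*<2$. Both sides of the maximal rectangle are at most $q^2/p$, and so $p\le\delta(q^2/p)$. Hence $\kappa^*\ge\kappa(2-\kappa^*)$, that is, $\kappa^*/\kappa\ge2/(1+\kappa)$. Under PQD we have $\kappa\le2$, and thus $\mathrm{RD}\ge-33\frac13\%$. This is attained by the Fredricks--Nelsen copula $\min\{u,v,(u^2+v^2)/2\}$ \cite{FN}, which is PQD and has $\delta(q)=q^2$ and $\Pi^*(q)\sim2^{-1/3}q^{4/3}$.
\end{note}

\subsection{Monotone paths}

We now bring in the limit $F_0^*$. For $k>0$ and $a\in[0,\infty)^d$, let
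\[
\overline{\kappa}(a,k)=\min_{s\ge0}\Big\{ks+\sum_{i=1}^d(1-sa_i)_+\Big\}.
\]

\begin{theorem}\label{th2}
\begin{enumerate}[\rm(a)]
\item Let (P), (M) and (L) hold. Then $\kappa^*$ exists, and there is a vector $a\in[0,\kappa^*]^d$ with $a_1+\dots+a_d=d$ such that
\begin{gather}
F_0^*(x^{a_1}u_1,\dots,x^{a_d}u_d)=x^{\kappa^*}F_0^*(u),\qquad x\in(0,1],\ u\in[0,1]^d,\label{selfsim}\\
C^{\perp}\le F_0^*\le (C^{\perp})^{\kappa^*/d},\label{sandwich}
\end{gather}
and, whenever $\kappa$ exists,
\begin{equation}\label{range}
\kappa^*\le\kappa\le\overline{\kappa}(a,\kappa^*).
\end{equation}
\item Conversely, let numbers $\kappa,\kappa^*$, a cdf $F_0^*$ on $[0,1]^d$, and a vector $a\in[0,\kappa^*]^d$ with $a_1+\dots+a_d=d$ satisfy \eqref{selfsim}--\eqref{range}. Then there is a copula with TODD $\kappa$ and TOMD $\kappa^*$ for which $\varphi_i^*(q)=(qd)^{a_i}/d$ defines an MTD path for small $q$, and along this path (P) holds and $F_q^*\to F_0^*$ weakly.
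\end{enumerate}
\end{theorem}

Equation~\eqref{selfsim} is the lack-of-memory property of Marshall and Olkin~\cite{MO} in the direction $a$. It shows that $F_0^*$ determines the TOMD, as the largest exponent for which the upper bound in \eqref{sandwich} holds. For pairs of risks, it usually determines the direction as well.

\begin{corollary}\label{cor}
Let $d=2$, let (P), (M) and (L) hold, and suppose that $F_0^*$ is not the function $(uv)^{\kappa^*/2}$. Then $a$ is determined by $F_0^*$, and $\varphi_1^*$ and $\varphi_2^*$ are regularly varying with indices $a_1$ and $a_2$. The values of the TODD compatible with $F_0^*$ are exactly those in the interval
\[
\kappa^*\le\kappa\le2-\frac{2-\kappa^*}{\max\{a_1,a_2\}}.
\]
In particular, if $F_0^*$ is symmetric and $\kappa$ exists, then $\mathrm{RD}=0$.
\end{corollary}

The excluded function satisfies equation~\eqref{selfsim} in every direction. It is compatible with every $\kappa\in[\kappa^*,3-2/\kappa^*]$.

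\subsection{Arbitrary paths}

One might expect (M) to be a technical convenience. The next theorem shows that self-similarity depends on it entirely: once the maximal rectangle may jump, only the two bounds in \eqref{sandwich} restrict $F_0^*$.

\begin{theorem}\label{th3}
Let $\kappa,\kappa^*$ be numbers and $F_0^*$ a cdf on $[0,1]^d$. There is a copula with TODD $\kappa$ and TOMD $\kappa^*$ that satisfies (P) and (L), with the limit $F_0^*$, along an MTD path if and only if \eqref{region} and \eqref{sandwich} hold. The path can be chosen so that all its coordinates tend to $0$.
\end{theorem}

\begin{note}\label{note-est}
Let $d=2$. With block size $m$, the population version of the block-minima estimator of \cite{SYZ22} is the expected minimum of $m$ independent copies of
\[
\xi_q=\frac{2\log F_q^*(U,V)}{\log(UV)},\qquad (U,V)\sim F_q^*.
\]
Theorem~\ref{th3} allows $F_0^*=C^{\perp}$ together with any $\kappa^*\in[1,2)$. Then $F_q^*\to C^\perp$ uniformly, and so $\xi_q\in[0,2]$ tends to $2$ in probability. For every $m$, the population version thus tends to $2$ rather than to $\kappa^*$ when $q\downarrow0$. Hence (P) and the existence of $\kappa^*$ do not by themselves justify the estimator.
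\end{note}

\subsection{Two examples}

Both families below satisfy (P) \cite{SYZ22}, and their TOMDs were derived in \cite{FSZ}.

\begin{example}
The Marshall--Olkin copula $\min\{u^{1-\alpha}v,uv^{1-\beta}\}$ with $0<\beta\le\alpha\le1$ has $\kappa=2-\beta$ and $\kappa^*=2-2\alpha\beta/(\alpha+\beta)$. When $\alpha$ moves from $\beta$ to $1$, the TOMD moves from $\kappa$ to $2/(3-\kappa)$. Together with $C^\perp$, the family thus fills the entire bivariate region. The floor $-11\frac19\%$ is reached by $\min\{v,u\sqrt v\}$, for which $\kappa=3/2$ and $\kappa^*=4/3$.
\end{example}

\begin{example}
The generalized Clayton copula $u^{\gamma_1/\gamma^*}(u^{-1/\gamma^*}+v^{-1/\gamma_0}-1)^{-\gamma_0}$, where $\gamma_0>0$, $\gamma_1\ge0$ and $\gamma^*=\gamma_0+\gamma_1$, has
\[
\kappa^*=\frac{2\gamma^*}{\gamma^*+\gamma_0}\qquad\text{and}\qquad \kappa=1+\frac{\gamma_1}{\gamma^*}=3-\frac{2}{\kappa^*}.
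\]
Every member of the family is therefore extremal: no copula satisfying (P) and having the same TOMD has a more negative RD. The three members simulated in \cite{SYZ22} have RD equal to $-4.7\%$, $-10\%$ and $-10\%$, and the floor is reached when $\gamma_0=\gamma_1$.
\end{example}

\section{Financial instruments revisited}\label{sec-data}

Five of the nine pairs analyzed in \cite[Section~5]{SYZ22} have an estimated RD below $-5\%$. Table~\ref{tab} lists them, together with the smallest TOMD and RD that bound~\eqref{biv} permits at the reported TODD.

\begin{table}[h!]
\centering\small
\begin{tabular}{lccccc}
\hline\hline
 & \multicolumn{3}{c}{Reported in \cite{SYZ22}} & \multicolumn{2}{c}{Smallest possible}\\
Pair & TODD & TOMD & RD & TOMD & RD\\
\hline
(CAD, GBP) & 1.7759 & 1.5488 & $-12.79\%$ & 1.6339 & $-8.00\%$\\
(Dow Jones, S\&P 500) & 1.0788 & 0.8329 & $-22.79\%$ & 1.0410 & $-3.50\%$\\
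(JPY/USD, US10YT) & 1.3146 & 1.1648 & $-11.40\%$ & 1.1867 & $-9.73\%$\\
(JPY/USD, NASDAQ) & 1.5276 & 1.4002 & $-8.34\%$ & 1.3583 & $-11.08\%$\\
(US10YT, NASDAQ) & 1.1292 & 0.8516 & $-24.58\%$ & 1.0691 & $-5.33\%$\\
\hline
\end{tabular}
\caption{Published estimates and the limits imposed by condition (P).}\label{tab}
\end{table}

Of these five, only (JPY/USD, NASDAQ) lies in the attainable region. The comparison is not a statistical test, because our bounds concern limits, whereas the tabulated estimates use fixed thresholds and fewer than $90$ extreme pairs each. It does show that the other four values cannot be population values under (P). The excess must come from sampling error, from bias, or from a failure of (P) at smaller thresholds.

Sun et al.~\cite[Appendix~A.4]{SYZ22} also find two pairs for which $F_q^*=C^\perp$ is not rejected although the estimated TOMD is well below $2$. At the population level, $F_0^*=C^\perp$ together with $\kappa^*<2$ is impossible under (P) and (M), by equation~\eqref{selfsim}. By Theorem~\ref{th3}, it is possible without (M).

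\section{Conclusion}\label{sec-concl}

The condition that supports the estimation of the TOMD also limits how far the TOMD can be from the TODD: by at most one ninth for two risks, and by at most the fraction $(d-1)^2/(d+1)^2$ for $d$ risks. We have described all the combinations of the two tail orders and the limiting conditional law that the condition permits. Along monotone paths, that law determines the TOMD and the exact range of the TODD. Along arbitrary paths, it can look like independence whatever the TOMD is.

\appendix
\section{Technicalities}\label{app}

We work on the logarithmic scale. For $z\in\mathbb R^d$, let $\sm{z}=z_1+\dots+z_d$ and $\|z\|=|z_1|+\dots+|z_d|$, and let $\one=(1,\dots,1)$. Inequalities, products and functions of vectors are understood coordinatewise. The survival function of a finite measure $\nu$ on $[0,\infty)^d$ is $z\mapsto\nu\{y:y\ge z\}$, $z\in\mathbb R^d$. For $0<\theta<1$, we have
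\begin{equation}\label{kink}
\sm{z_+}\ge\theta\sm{z}+\min\{\theta,1-\theta\}\|z\|.
\end{equation}

Throughout, $G(z)=F_0^*(e^{-z})$ for $z\ge0$. Under (P) and (L), the portmanteau theorem gives $F_0^*\ge C^\perp$, and so $F_0^*$ puts no mass on the faces $\{u_i=1\}$. Hence $G(z)$ is the limit of $G(z')$ when $z'_i\uparrow z_i$ for the positive coordinates of $z$ and $z_i'\downarrow0$ for the others. In particular, a continuous upper bound for $G$ that holds almost everywhere (a.e.) holds everywhere.

\subsection{Proofs of Theorem~\ref{th2}(a) and Corollary~\ref{cor}}

Put $S(z)=C(e^{-z})$ and
\[
p(t)=-\log\varphi^*(e^{-t}),\qquad \Lambda(t)=-\log\Pi^*(e^{-t}),\qquad S_t(z)=e^{\Lambda(t)}S(p(t)+z).
\]
Then $\sm{p(t)}=td$ and $p_i(t)\le\Lambda(t)$. By (L), $S_t\to G$ a.e.\ on $[0,\infty)^d$ when $t\to\infty$, and hence locally in $L^1$. For large $t$ and all $s\ge0$, condition (M) gives $p(t+s)\ge p(t)$, and then (P) gives $0\le\Lambda(t+s)-\Lambda(t)\le sd$. Thus the curve $\gamma=(p,\Lambda)$ is eventually Lipschitz.

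Let $\Gamma$ be the set of $(w,\lambda)\in[0,\infty)^{d}\times[0,\infty)$ such that $G(z+w)=e^{-\lambda}G(z)$ for a.e.\ $z\ge0$. It is an additive semigroup, and it is closed because translation is continuous in $L^1_{\rm loc}$. The identity
\[
S_t\big(p(t+s)-p(t)+z\big)=e^{\Lambda(t)-\Lambda(t+s)}S_{t+s}(z)
\]
shows that, for fixed $s$, all limit points of $\gamma(t+s)-\gamma(t)$ belong to $\Gamma$. The set
\[
V=\big\{(a,k):\sm{a}=d,\ k\le d,\ (sa,sk)\in\Gamma\text{ for all }s\ge0\big\}
\]
is compact and convex. For $(a,k)\in V$, we in fact have
\begin{equation}\label{lom}
G(z+sa)=e^{-ks}G(z)\quad\text{for all }z\ge0,\ s\ge0 .
\end{equation}
Indeed, continuity from below gives this when all $z_i>0$. Letting some coordinates decrease to $0$, we obtain it for any fixed $z\ge0$ and all $s$ outside a countable set, which accounts for the atoms of the marginals. Monotonicity in $s$ removes the exceptional set.

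By the Arzel\`a--Ascoli theorem, every sequence tending to infinity has a subsequence $(t_n)$ along which $\gamma(t_n+s)-\gamma(t_n)$ converges, locally uniformly in $s\ge0$, to a Lipschitz function $g(s)=(w(s),\lambda(s))$. The increments of $g$ lie in $\Gamma$. If $g'(s)$ exists, then for every $r\ge0$,
\[
rg'(s)=\lim_{\varepsilon\downarrow0}\lfloor r/\varepsilon\rfloor\big(g(s+\varepsilon)-g(s)\big)\in\Gamma,
\]
and so $g'(s)\in V$. By convexity, $g(s)/s\in V$ for all $s>0$. Choose $(a^0,k_0)\in V$ with the smallest last coordinate. Then $\lambda(s)\ge k_0s$.

On the other hand, maximality of the path gives $S_t(z)\le\exp\{\Lambda(t)-\Lambda(t+\sm{z}/d)\}$, and thus
\begin{equation}\label{upper}
G(z)\le\exp\{-\lambda(\sm{z}/d)\}.
\end{equation}
Taking $z=sa^0$ and using \eqref{lom}, we obtain $\lambda(s)\le k_0s$. Hence $\lambda(s)=k_0s$, whatever the subsequence. This means that $\Pi^*$ is regularly varying with index $\kappa^*=k_0$, and bound~\eqref{upper} completes the proof of \eqref{sandwich}.

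Since $g(1)\in V$ for every limit $g$, the distance from $\gamma(n+1)-\gamma(n)$ to $V$ tends to $0$. By convexity, $\gamma(n)/n$ has a limit point in $V$. It is of the form $(a,\kappa^*)$, and $a_i\le\kappa^*$ because $p_i\le\Lambda$. Equation~\eqref{lom} for this point is \eqref{selfsim}. Finally, for $s>0$ and large $n$, condition (P) gives
\[
\delta(e^{-n/s})\ge S\big(\max\{p(n),n\one/s\}\big)\ge\exp\big\{-\Lambda(n)-\sm{(n\one/s-p(n))_+}\big\}.
\]
Along the subsequence that defines $a$, this yields $\kappa\le\kappa^*s+\sm{(\one-sa)_+}$. Since also $\delta\le\Pi^*$, bounds~\eqref{range} follow, and part (a) is proved.

For the corollary, let $d=2$, and suppose that two distinct vectors $a,a'\ge0$ with coordinate sum $2$ satisfy \eqref{selfsim}. The function $f(z)=\log G(z)+\kappa^*\sm{z}/2$ is then invariant under adding non-negative multiples of either vector. The vectors are linearly independent, and so every $z\ge0$ satisfies $z+s_1a+s_2a'=s_3a+s_4a'$ for some $s_i\ge0$. Hence $f(z)=f(0)=0$, which is the excluded case. Thus $a$ is unique, every limit $g$ equals $s(a,\kappa^*)$, and $p(t+s)-p(t)\to sa$, which is the asserted regular variation. The minimum that defines $\overline\kappa(a,\kappa^*)$ is attained at $s=1/\max\{a_1,a_2\}$. This gives the stated interval, all of which is attainable by part (b). If $F_0^*$ is symmetric, uniqueness forces $a=(1,1)$. \qed

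\subsection{Completing a measure to a copula}

The following lemma allows us to build the tail of a copula without matching the marginals exactly.

\begin{lemma}\label{complete}
Let $S$ be the survival function of a finite measure on $[0,\infty)^d$ whose one-dimensional marginals have densities bounded by $Ke^{-x}$. Put
\[
M(t)=\sup\{S(z):z\in\mathbb R^d,\ \sm{z}=td\},
\]
and suppose that $e^{td}M(t)\to\infty$ when $t\to\infty$. Then there is a copula $C$ such that $C(e^{-z}/d)=S(z)/(Kd)$ for all $z\ge0$. If $t$ is large and $z\ge0$ attains $M(t)$, then $e^{-z}/d$ attains $\Pi^*(q)$ for $q=e^{-t}/d$, and with this choice $F_q^*(e^{-w})=S(z+w)/S(z)$ for all $w\ge0$.
\end{lemma}

\begin{proof}
Divide the measure by $Kd$ and transport it by $z\mapsto e^{-z}/d$. The resulting measure $\mu$ on $(0,1/d]^d$ has marginals $\mu_i$ with densities at most $1$. Let $m$ be its mass, and let $\rho$ be the uniform distribution on $(1/d,1]$. For each $i$, add to $\mu$ the product measure whose $i$th factor is the Lebesgue measure on $(0,1/d]$ minus $\mu_i$, and whose other factors are $\rho$. Add also $(d-1)m\rho^{\otimes d}$. The total mass is $m+d(1/d-m)+(d-1)m=1$. Each marginal is the Lebesgue measure on $(0,1/d]$ plus a multiple of $\rho$, and is therefore uniform. This defines $C$.

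If at least two coordinates of $u=e^{-z}/d\in(0,1]^d$ do not exceed $1/d$, the added measures do not charge $[0,u]$, and so $C(u)=S(z)/(Kd)$. Any other $u$ with $u_1\cdots u_d=q^d$ satisfies $C(u)\le\min_iu_i\le d^{d-1}q^d=o(M(t))$. The assertions follow.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}(b)}\label{app-b}

Write $k=\kappa^*$ and $\overline\kappa=\overline\kappa(a,k)$. The assumptions imply $1\le k\le d$. If $k=d$, then $F_0^*=C^\perp$ and $\kappa=d$, and we take $C=C^\perp$. Let $k<d$. Taking $s=1/k$ in the definition of $\overline\kappa$, we see that $\overline\kappa\le d+1-d/k<d$.

Denote by $\mathcal G(k')$ the convex set of survival functions $H$ of non-negative random vectors such that
\[
H(z+sa)=e^{-k's}H(z)\quad\text{and}\quad e^{-\sm{z}}\le H(z)\le e^{-k'\sm{z}/d}\qquad(z\ge0,\ s\ge0).
\]
We have $G\in\mathcal G(k)$, but the marginals of $G$ can be too heavy for Lemma~\ref{complete}. We shall approximate $G$ by laws with light marginals and slightly larger orders, and then mix the approximations. Below, $E$ and $E'$ are vectors of standard exponential variables, with all the auxiliary variables independent of each other and of $Z$.

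\medskip\noindent\textit{Step 1: raising the order.}
For $n\ge3$, put $k_n=k+(d-k)/n$ and $\theta_n=k_n/d$. Let $\zeta_i=1-1/n$ if $a_i>0$, and let $\zeta_i$ be uniform on $[1-2/n,1-1/n]$ if $a_i=0$. If $Z$ has the survival function $G$, then $\min\{Z/\zeta,E/(\one-\zeta)\}$ has the survival function
\[
G_n(z)=\mathbb E\big[G(\zeta z)e^{-\sm{z-\zeta z}}\big],\qquad z\ge0.
\]
(This is a randomized form of the device of Khoudraji~\cite{Khoudraji}.) The formula shows that $G_n\in\mathcal G(k_n)$, and the representation shows that $G_n\to G$ weakly.

If $a_i=0$, the $i$th marginal survival function of $G_n$ is $e^{-x}(1+I(x))$, where
\[
I(x)=\frac nx\int_{(1-2/n)x}^{(1-1/n)x}\big(e^y\PP(Z_i\ge y)-1\big)\,\mathrm dy .
\]
The integrand lies between $0$ and $xe^{(1-\theta_n)x}$. Hence $I(0+)=0$ and $|I'(x)|\le(2n+1)e^{(1-\theta_n)x}$ a.e. This marginal thus has a density at most $(2n+2)e^{-\theta_nx}$.

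\medskip\noindent\textit{Step 2: lightening the marginals.}
Fix $n$, write $\theta=\theta_n$, and define
\begin{equation}\label{h}
h(x)=\min\{x,\,n+\theta(x-n)\},\qquad \eta_n=e^{-(1-\theta)n},\qquad P_n(z)=e^{-\theta\sm{z_+}}.
\end{equation}
Note that $\theta h^{-1}(x)=x-(1-\theta)\min\{x,n\}$ for $x\ge0$, and that $P_n\in\mathcal G(k_n)$.

Let now $Z$ have any survival function $H\in\mathcal G(k_n)$, and put $T=\min\{Z_i/a_i:a_i>0\}$ and $W=Z-Ta$. The event $\{T\ge s\}=\{Z\ge sa\}$ has probability $e^{-k_ns}$. Given this event, $Z-sa$ has the law of $Z$, and the shift does not change $W$. Hence, as usual for laws without memory, $T$ is exponential with rate $k_n$ and is independent of $W$. Let $\widehat H$ be the survival function of
\[
\widehat Z=Ta+h(W).
\]
Since $h(W_i)=0$ for some $i$ with $a_i>0$, the event $\{\widehat Z\ge z+sa\}$ implies $T\ge s$ when $z\ge0$. Therefore $\widehat H(z+sa)=e^{-k_ns}\widehat H(z)$. Since $h$ is $1$-Lipschitz, we have $h(Z)\le\widehat Z\le Z$. Thus $\widehat H\le H$, with equality on $[0,n]^d$. Define
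\[
U_n=(1-\eta_n)G_n+\eta_nP_n,\qquad L_n=\widehat U_n=(1-\eta_n)\widehat G_n+\eta_n\widehat P_n .
\]
On $[0,n]^d$ we have $L_n(z)=U_n(z)\ge e^{-\sm z}$. For all other $z\ge0$,
\[
L_n(z)\ge\eta_nP_n(h^{-1}(z))\ge\eta_ne^{(1-\theta)n-\sm z}=e^{-\sm z}.
\]
Hence both $L_n$ and $U_n$ belong to $\mathcal G(k_n)$. Since $\eta_n\to0$, both converge weakly to $G$.

Next, $\PP(h(W)\ge w)\le\PP(h(Z)\ge w)\le e^{nd-\sm{w_+}}$ for $w\in\mathbb R^d$, and so
\begin{equation}\label{Ln}
L_n(z)\le k_ne^{nd}\int_0^\infty e^{-(k_n-k)s}\exp\big\{-ks-\sm{(z-sa)_+}\big\}\,\mathrm ds .
\end{equation}
As $a_i\le k$, the marginal survival functions of $L_n$ are $O(e^{-x})$, with constants depending on $n$. The same is true of the marginal densities. Indeed, if $a_i>0$, then $\widehat Z_i$ contains the independent exponential summand $Ta_i$, and so its density is at most $k_n/a_i$ times its survival function. If $a_i=0$, then $\widehat Z_i=h(Z_i)$, and Step~1 applies.

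For $z=t\one$, the second exponential in \eqref{Ln} is at most $e^{-\overline\kappa t}$, and for fixed $s$ it is $O(e^{-td})$. Since $\overline\kappa<d$, dominated convergence shows that $e^{\overline\kappa t}L_n(t\one)$ is bounded on $t\ge0$ and tends to $0$.

\medskip\noindent\textit{Step 3: prescribing the diagonal.}
Put $\kappa_n=\max\{\kappa,k_n\}$. Let $Z$ have the survival function $P_n$, so that $Y=(k_n/\kappa_n)\min_iZ_i$ is exponential with rate $\kappa_n\ge1$. Let $D_n$ be the survival function of $\max\{\widehat Z,Y\one\}$, and put
\[
H_n=(1-\eta_n)\widehat G_n+\eta_nD_n .
\]
The vector $\max\{\widehat Z,Y\one\}$ lies between $\widehat Z$ and $Z$, and it is at least $t\one$ exactly when $Y\ge t$ or $\widehat Z\ge t\one$. Consequently, for $t\ge0$,
\begin{equation}\label{Hn}
L_n\le H_n\le U_n\qquad\text{and}\qquad 0\le H_n(t\one)-\eta_ne^{-\kappa_nt}\le L_n(t\one).
\end{equation}
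The law of the maximum of two variables is dominated by the sum of their laws. We can therefore choose $K_n$ such that the marginal densities of $H_n$ are at most $K_ne^{-x}$, and also $e^{\overline\kappa t}L_n(t\one)\le K_n$ for $t\ge0$.

\medskip\noindent\textit{Step 4: mixing.}
Choose $c_n>0$ with $\sum c_nK_n<\infty$, and let $S=\sum_{n\ge3}c_nH_n$. By \eqref{Hn}, we have $H_n(ta)=e^{-k_nt}$, whereas $H_n(z)\le e^{-\theta_n\sm{z_+}}\le e^{-k_nt}$ whenever $\sm z=td$. Hence the point $ta$ attains
\[
M(t)=\sum_nc_ne^{-k_nt},
\]
and Lemma~\ref{complete} produces a copula with the required MTD path.

The weights $\omega_n(t)=c_ne^{-k_nt}/M(t)$ sum to $1$, and each tends to $0$ when $t\to\infty$ because $k_n$ strictly decreases. Thus $M(t+s)/M(t)=\sum\omega_n(t)e^{-k_ns}\to e^{-ks}$, and the TOMD is $k$. Furthermore, for $z\ge0$,
\[
\sum_n\omega_n(t)L_n(z)\le\frac{S(ta+z)}{S(ta)}\le\sum_n\omega_n(t)U_n(z).
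\]
The left-hand side is at least $e^{-\sm z}$, which gives (P). Both sides tend to $G(z)$ at the continuity points of $G$, which gives (L).

Finally, \eqref{Hn} and dominated convergence yield
\[
S(t\one)=\sum_nc_n\eta_ne^{-\kappa_nt}+o(e^{-\overline\kappa t}).
\]
If $\kappa>k$, then $\kappa_n=\kappa\le\overline\kappa$ for all large $n$, and $e^{\kappa t}S(t\one)$ has a positive finite limit. If $\kappa=k<\overline\kappa$, the series dominates the remainder and has order $k$ by the argument used for $M$. If $\overline\kappa=k$, then $a=\one$, because bound~\eqref{kink} gives
\[
ks+\sm{(\one-sa)_+}\ge k+\min\{k/d,1-k/d\}\|\one-sa\|,
\]
and so $S(t\one)=M(t)$. In all three cases the TODD is $\kappa$. \qed

\medskip
We can now finish the proof of Theorem~\ref{th1}. Bounds~\eqref{region} imply $k=\kappa^*\in[1,d]$. Put $l=\lceil d/k\rceil-1$, so that $0<d-lk\le k$, and let
\begin{equation}\label{extremal}
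a_1=\dots=a_l=k,\qquad a_{l+1}=\dots=a_d=\frac{d-lk}{d-l}.
\end{equation}
The function $s\mapsto ks+\sm{(\one-sa)_+}$ has slope $k-d\le0$ to the left of $1/k$, and slope at least $k-(d-lk)\ge0$ to the right. Hence $\overline\kappa(a,k)=d+1-d/k$. All the $a_i$ are positive, and it remains to apply Theorem~\ref{th2}(b) with $F_0^*=(C^\perp)^{k/d}$.

\subsection{Proof of Theorem~\ref{th3}}

Necessity follows from Theorem~\ref{th1}, the remarks at the beginning of this appendix, and the bound
\[
F_q^*(u)\le\frac{\Pi^*\big(qC^\perp(u)^{1/d}\big)}{\Pi^*(q)}\longrightarrow C^\perp(u)^{\kappa^*/d}.
\]
For sufficiency, we may again assume $k=\kappa^*<d$. From now on, $\theta=k/d$, the vector $a$ is given by \eqref{extremal}, and $\overline\kappa=d+1-d/k$. We shall scatter approximate copies of $G$ far from each other, but at closely spaced values of $\sm z$, so that each copy is maximal only briefly.

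\medskip\noindent\textit{Step 1: the copies.}
We claim that there are constants $A,c>0$ and, for all large $n$, survival functions $B_n$ of non-negative vectors such that $B_n\to G$ weakly and, for all $z\in\mathbb R^d$ and $w\ge0$,
\begin{align}
B_n(z)&\le\exp\{An-\sm{z_+}\},\label{B1}\\
B_n(z)&\le\exp\{-\theta\sm z-c\min(\|z\|,1/n)\},\label{B2}\\
B_n(z+w)&\ge\exp\{-n^2\sm w\}B_n(z),\label{B3}\\
B_n(z+w)&\ge\exp\{-\sm w+c\min(\sm w,1/n)\}B_n(z)\quad\text{if }\|z\|\le1/(2n).\label{B4}
\end{align}
Define $h,\eta_n,P_n$ by \eqref{h} with the present $\theta$, and let $Z$ have the survival function $(1-\eta_n)G+\eta_nP_n$. By \eqref{sandwich} and the formula for $h^{-1}$, the survival function of $h(Z)$ lies between $e^{-\sm z}$ and $\min\{e^{-\theta\sm z},e^{nd-\sm z}\}$ for $z\ge0$. The survival function $Q$ of $X=h(Z)+E/n^2$ therefore satisfies, for $z,w\ge0$,
\[
e^{-\sm z}\le Q(z)\le\min\Big\{\prod_{i:z_i>0}\frac{e^{-\theta z_i}}{1-n^{-2}},\ 2^de^{nd-\sm z}\Big\},\qquad Q(z+w)\ge e^{-n^2\sm w}Q(z),
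\]
the last bound being obtained by conditioning on $E\ge n^2w$. Put $\theta'=(1+\theta)/2$. Consider the vector whose $i$th coordinate is $E_i'/\theta'$ if this is less than $1/n$, and $1/n+X_i$ otherwise. Its survival function is
\[
B_n(z)=\exp\Big\{-\theta'\sum_i\min\big((z_i)_+,1/n\big)\Big\}\,Q\big((z-\one/n)_+\big).
\]
Weak convergence and bound~\eqref{B1} are immediate. In the bound for $\theta\sm z+\log B_n(z)$, the $i$th coordinate contributes $-\theta|z_i|$ if $z_i\le0$, contributes $-(\theta'-\theta)z_i$ if $0<z_i\le1/n$, and contributes $-(\theta'-\theta)/n-\log(1-n^{-2})$ otherwise. This gives \eqref{B2}.

For the lower bounds, write $w=w'+w''$, where $w_i'$ is the length of the part of $[z_i,z_i+w_i]$ that lies below $1/n$. With $y=(z-\one/n)_+$, we have
\[
\frac{B_n(z+w)}{B_n(z)}\ge e^{-\theta'\sm{w'}}\,\frac{Q(y+w'')}{Q(y)},
\]
which gives \eqref{B3}. If $\|z\|\le1/(2n)$, then $y=0$ and $w_i'\ge\min\{w_i,1/(2n)\}$, which gives \eqref{B4}.

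\medskip\noindent\textit{Step 2: placing the copies.}
Let $j_0$ be large. For $j\ge j_0$, put $t_j=j^{4/5}$ and $n_j=\lceil\log\log j\rceil$, so that $t_{j+1}-t_j$ is of the exact order $t_j^{-1/4}$. We successively choose points
\[
p_j=t_ja+r_j(1,-1,0,\dots,0),\qquad r_j\in[t_j^{3/4},2t_j^{3/4}],
\]
such that $\|p_j-p_i\|\ge t_j^{1/5}$ for $j_0\le i<j$. This is possible: since $\|p_j-p_i\|\ge|t_j-t_i|$, only $O(t_j^{9/20})$ indices $i$ matter, each excludes an interval of $r_j$'s of length at most $t_j^{1/5}$, and $9/20+1/5<3/4$. Since $a_2>0$, we have $p_j\ge0$.

Let $b(t)=\exp\{-kt-t^{4/5}\}$. Let $b_0(t)=e^{-\kappa t}$ if $\kappa>k$, and $b_0(t)=b(t)/t$ if $\kappa=k$. Define
\[
S=D+\sum_{j\ge j_0}S_j,\qquad S_j(z)=b(t_j)B_{n_j}(z-p_j),\qquad D(z)=b_0\big(\max\{1,z_1,\dots,z_d\}\big).
\]
Here $D$ is the survival function of a measure on the diagonal. Its marginal densities are at most $(d+2)e^{-x}$, and it satisfies \eqref{B3} with $d+2$ in place of $n^2$. By \eqref{B1},
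\[
S_j(z)\le\varepsilon_j\exp\{-kt_j-\sm{(z-t_ja)_+}\},\qquad \varepsilon_j=\exp\{An_j+r_j-t_j^{4/5}\},
\]
and $\sum n_j^2\varepsilon_j<\infty$. Together with $a_i\le k$ and \eqref{B3}, this shows that the marginal densities of $S_j$ are at most $n_j^2\varepsilon_je^{-x}$. Thus $S$ meets the density requirement of Lemma~\ref{complete}. Moreover, $e^{\overline\kappa t}S_j(t\one)$ is at most $\varepsilon_j$ and tends to $0$, and so
\begin{equation}\label{diag}
\sum_jS_j(t\one)=o(e^{-\overline\kappa t}).
\end{equation}

\medskip\noindent\textit{Step 3: the copies do not interfere.}
Let $\sm z=td$ with $t$ large, and put $\Delta_j=\|z-p_j\|\ge|t-t_j|$. We have $k(t-t_j)=\theta\sm{z-p_j}$ and $|t^{4/5}-t_j^{4/5}|\le t^{-1/5}\Delta_j$. Decreasing $c$ if necessary, we deduce from \eqref{B1}, \eqref{B2} and \eqref{kink} that
\begin{equation}\label{Sj}
\frac{S_j(z)}{b(t)}\le\exp\{t^{-1/5}\Delta_j\}\,\min\Big\{e^{An_j-c\Delta_j},\ e^{-c\min(\Delta_j,1/n_j)}\Big\}.
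\end{equation}
Call $j$ \textit{remote} from $z$ if $\Delta_j\ge t_j^{1/5}/2$. By the separation of the $p_j$'s, at most one index is not remote. A remote index also satisfies $\Delta_j\ge t^{1/5}/4$, as is seen by considering the cases $t_j\ge t/2$ and $t_j<t/2$. Hence, uniformly in $z$,
\begin{equation}\label{remote}
\sum_{j\text{ remote}}n_j^2S_j(z)\le b(t)e^{-ct^{1/5}/16}\sum_jn_j^2e^{An_j-ct_j^{1/5}/8}=o\big(b(t)/t\big).
\end{equation}
We also have $D(z)\le b_0(t)=O(b(t)/t)$.

The first two coordinates of $p_j$ differ by at least $2r_j$, and so every index is remote from $t\one$. Using \eqref{diag} when $\kappa>k$ and \eqref{remote} when $\kappa=k$, we conclude that
\begin{equation}\label{diag2}
S(t\one)\sim b_0(t).
\end{equation}

\medskip\noindent\textit{Step 4: the maximal rectangles.}
On the hyperplane $\sm z=td$, the function $S$ is continuous and vanishes at infinity. Let $z$ attain its maximum $M(t)$. If $i$ is the first index with $t_i\ge t$, then evaluating $S_i$ at $p_i-(t_i-t)\one$ gives
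\[
M(t)\ge b(t_i)=b(t)\big(1-O(t^{-1/4})\big).
\]
By Step~3, exactly one index $j$ is not remote from $z$, and $S_j(z)\ge b(t)(1-O(t^{-1/4}))$. For this index, $t_j\sim t$, and so $n_j\to\infty$ and $n_j=O(\log\log t)$. The first bound in \eqref{Sj} gives $\Delta_j=O(n_j)$. The second then gives $\min(\Delta_j,1/n_j)=O(n_jt^{-1/5})$. Hence $\Delta_j\le1/(2n_j)$ for large $t$, and
\[
M(t)\sim S_j(z)\sim b(t_j)\sim b(t).
\]
All the coordinates of $z$ tend to infinity because all the $a_i$ are positive. Lemma~\ref{complete} thus yields a copula with TOMD $k$, and an MTD path whose coordinates tend to $0$. By \eqref{diag2}, the TODD is $\kappa$. At the continuity points $w\ge0$ of $G$,
\[
\frac{S(z+w)}{S(z)}=B_{n_j}(z-p_j+w)+o(1)\to G(w),
\]
which is (L). Finally, we apply \eqref{B4} to $S_j$, and \eqref{B3} to the other summands. For all $w\ge0$,
\[
e^{\sm w}S(z+w)-S(z)\ge\min\{\sm w,1\}\Big(\frac{c}{n_j}S_j(z)-(d+2)D(z)-\sum_{i\ne j}n_i^2S_i(z)\Big).
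\]
The first term in the parentheses is of the order $b(t)/n_j$, whereas the others are $O(b(t)/t)$. The right-hand side is therefore non-negative for large $t$, which is (P). \qed

\begin{thebibliography}{99}

\bibitem{CJ} A. Charpentier and A. Juri (2006). Limiting dependence structures for tail events, with applications to credit derivatives. \textit{Journal of Applied Probability} 43, 563--586.

\bibitem{FN} G.\,A. Fredricks and R.\,B. Nelsen (1997). Copulas constructed from diagonal sections. In \textit{Distributions with Given Marginals and Moment Problems}, Kluwer, 129--136.

\bibitem{FSZ} E. Furman, J. Su and R. Zitikis (2015). Paths and indices of maximal tail dependence. \textit{ASTIN Bulletin} 45, 661--678.

\bibitem{HJ} L. Hua and H. Joe (2011). Tail order and intermediate tail dependence of multivariate copulas. \textit{Journal of Multivariate Analysis} 102, 1454--1471.

\bibitem{Jaworski} P. Jaworski (2010). Tail behaviour of copulas. In \textit{Copula Theory and Its Applications}, Lecture Notes in Statistics 198, Springer.

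\bibitem{Khoudraji} A. Khoudraji (1995). \textit{Contributions \`a l'\'etude des copules et \`a la mod\'elisation de valeurs extr\^emes bivari\'ees}. PhD thesis, Universit\'e Laval.

\bibitem{KHT1} T. Koike, M. Hofert and H. Tsunekawa (2026). Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

\bibitem{KHT2} T. Koike, M. Hofert and H. Tsunekawa (2026). Measuring multivariate maximal tail dependence. arXiv:2605.25766.

\bibitem{KKH} T. Koike, S. Kato and M. Hofert (2023). Measuring non-exchangeable tail dependence using tail copulas. \textit{ASTIN Bulletin} 53, 466--487.

\bibitem{LT} A.\,W. Ledford and J.\,A. Tawn (1996). Statistics for near independence in multivariate extreme values. \textit{Biometrika} 83, 169--187.

\bibitem{MO} A.\,W. Marshall and I. Olkin (1967). A multivariate exponential distribution. \textit{Journal of the American Statistical Association} 62, 30--44.

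\bibitem{Siburg} K.\,F. Siburg (2026). Comparing and measuring intermediate tail dependence. arXiv:2610.35325.

\bibitem{SYZ20} N. Sun, C. Yang and R. Zitikis (2020). A statistical methodology for assessing the maximal strength of tail dependence. \textit{ASTIN Bulletin} 50, 799--825.

\bibitem{SYZ22} N. Sun, C. Yang and R. Zitikis (2022). Tail maximal dependence in bivariate models: estimation and applications. \textit{Mathematical Methods of Statistics} 31; arXiv:2207.13248.

\bibitem{WT} J.\,L. Wadsworth and J.\,A. Tawn (2013). A new representation for multivariate tail probabilities. \textit{Bernoulli} 19, 2689--2714.

\end{thebibliography}

\end{document}
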